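# Learning curves of maximum-margin two-layer ReLU networks on noiseless data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test error of the maximum-margin two-layer ReLU network, with both layers optimized and no bound on the width, when the labels are noiseless and the classes touch. For a centered halfspace in dimension $d\ge5$, we prove that every such network trained on $n$ samples has error of exact order $n^{-(d+2)/(3d)}$, although a linear classifier achieves almost $n^{-1}$. For an arbitrary smooth decision boundary, the exponent lies between $(d+5)/(3d+9)$ and $(d+2)/(3d)$, however few coordinates the label depends on. Both values tend to $1/3$ as $d$ grows. If the boundary has a flat piece, both are attained by networks whose margin is optimal up to a constant factor. The results extend to densities that vanish polynomially at the boundary.

## 1 Introduction

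How many samples does a two-layer network need if it is trained until it separates the data with the largest possible margin? This classifier is a standard model for the outcome of training both layers. When there is a gap between the classes, it is known to benefit from labels that depend on few coordinates. When the classes touch, these guarantees are void. To our knowledge, the decay of the test error has then been unknown even for labels given by a halfspace. The difficulty is that the underlying norm is not Hilbertian, so the minimizer need be neither unique nor stable. We determine the learning curve for halfspaces up to constants, and we locate its exponent to within $2/(d(d+3))$ for every smooth boundary.

### 1.1 Statistical framework for maximum-margin networks

Let $d\ge5$ and let $\mathcal X\subset\mathbb R^d$ be compact. We observe independent points $X_1,\dots,X_n$ with law $\mu$ on $\mathcal X$, and labels $Y_i=y(X_i)\in\{-1,1\}$. The test error of a function $f$ is
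$$\operatorname{err}(f):=\mu\{x: y(x)f(x)\le0\}.$$
Our lower bounds hold equally with a strict inequality in this definition.

Write $\sigma(u):=\max\{u,0\}$ and $\tilde x:=(x,1)$. A *network* is a function
$$f_\nu(x):=\int_{\mathbb S^d}\sigma(\theta\cdot\tilde x)\,d\nu(\theta),$$
where $\nu$ is a signed measure with finite total variation $\|\nu\|$. It is $\|\nu\|$-Lipschitz on $\mathbb R^d$. A *maximum-margin network* is $f_\nu$ for any solution $\nu$ of
$$R_n^*:=\min\{\|\nu\| : Y_if_\nu(X_i)\ge1\ \text{ for } i=1,\dots,n\}.\tag{1}$$
If the constraints can be met, the minimum is attained by weak-$*$ compactness. The optimal margin is $1/R_n^*$.

Following Bach (2017), let $\|f\|_{\mathcal F_1}$ be the least $\|\nu\|$ with $f=f_\nu$ on $\mathcal X$. Let $\|f\|_{\mathcal F_2}$ be the least $L^2$ norm of the density of such a $\nu$ with respect to the uniform probability measure on $\mathbb S^d$. Then $\|f\|_{\mathcal F_1}\le\|f\|_{\mathcal F_2}$. The second norm corresponds to random features, that is, to a frozen hidden layer.

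**Remark 1.** For networks $\sum_j a_j\sigma(\theta_j\cdot\tilde x)$ of width at least $n+1$, minimizing the sum of squared weights under the constraints in (1) solves (1). Global minimizers of the logistic loss approach the optimal margin as weight decay tends to zero (Wei et al., 2019). Chizat and Bach (2020) derive the same problem from unregularized gradient flow at infinite width, under convergence and regularity assumptions.

### 1.2 Conditions

The first two conditions are assumed throughout.

- **C1) Smooth boundary.** We have $y=\operatorname{sign}F$, where $F\in C^\infty(\mathbb R^d)$ has a zero in the interior of $\mathcal X$, and $\nabla F\ne0$ at every zero of $F$ in $\mathcal X$.
- **C2) Density.** For some $\gamma\ge1$, the measure $\mu$ has a density lying between two positive multiples of $|F|^{\gamma-1}$ on $\mathcal X$.

The basic case is $\gamma=1$, where the density is bounded above and below. Larger $\gamma$ makes data rare near the boundary, as in Tomasini et al. (2022). Some statements need a third condition.

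- **C3) Flat piece.** Near some zero of $F$ in the interior of $\mathcal X$, the set $\{F=0\}$ coincides with a hyperplane.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distribution and on the parameter $K$ below, but not on $n$. *With high probability* means with probability tending to one as $n\to\infty$. Lebesgue measure is denoted by $\lambda$.

### 1.3 Data models

The following examples are versions, with bounded inputs, of the models of Paccolat et al. (2021a,b).

- **Halfspace.** Here $F(x)=x_d$, and $\mathcal X$ is a convex body that is symmetric under $x_d\mapsto-x_d$, such as a centered ball or cube.
- **Stripe.** Here $F(x)=(x_d-s_1)(x_d-s_2)$ with $s_1\ne s_2$.
- **Cylinder and sphere.** Here $F(x)=x_1^2+\dots+x_l^2-s^2$ with $2\le l\le d$ and $s>0$.

In each case the boundary is assumed to meet the interior of $\mathcal X$. The first two models satisfy C3.

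### 1.4 Previous works and our contribution

Chizat and Bach (2020, Theorem 8) bound the error of (1) when the classes are a distance $\Delta>0$ apart after projection to $l$ dimensions. Their bound is essentially $n^{-1/2}\Delta^{-(l+3)/2}$, with $d$ in place of $l$ for random features. It gives nothing when $\Delta=0$. Lyu et al. (2021) show that on symmetric, linearly separable data sets, bias-free leaky ReLU networks of maximum margin are linear, and that this can fail without symmetry. Ardeshir et al. (2023) prove that minimum-norm networks can be statistically suboptimal on parity data. Petrini et al. (2022) argue that they can be worse than kernels in regression.

For touching classes, the closest results are predictions from scaling arguments. Paccolat et al. (2021b) predict the exponent $(d-1+\xi)/(3d-3+\xi)$ for support vector machines whose kernel has a cusp of order $\xi\in(0,2)$. Paccolat et al. (2021a) predict $d/(3d-2)$ for lazily trained networks. When features are learned with the hinge loss on the stripe model, they predict $(2d-1)/(3d-2)$. They note that the logistic loss leads instead to (1), and do not derive its learning curve.

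For $\gamma=1$, we prove the following.

- In the halfspace model, every solution of (1) has error of order $n^{-(d+2)/(3d)}$, with no logarithmic gap. It uses at least $c\,n^{2(d-1)/(3d)}/\log n$ neurons.
- For every smooth boundary, the exponent lies between
$$\frac{d+5}{3d+9}=\frac13+\frac{2}{3(d+3)}\qquad\text{and}\qquad\frac{d+2}{3d}=\frac13+\frac2{3d}.$$
For $d=10$, this range is about $0.385$ to $0.4$, while the predicted lazy and feature-learning exponents are $0.357$ and $0.679$. Thus most of the gain predicted for the hinge loss cannot survive margin maximization.
- Under C3, optimizing the hidden layer improves the margin over random features by only a constant factor, even if the label depends on one coordinate.
- Under C3, some networks with margin of optimal order have error of order $n^{-(d+5)/(3d+9)}$. Hence no generalization bound that sees only the order of the margin can give the halfspace learning curve. Glasgow et al. (2023) found a related failure of margin bounds in a high-dimensional model.

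## 2 Main results

Set
$$p:=\frac{2(d-1)}{d+2},\qquad q:=\frac{2d}{d+3},\qquad R:=n^{1/(\gamma+p)},\qquad \varepsilon_n:=\frac{R^p}{n}=R^{-\gamma},\qquad \bar\varepsilon_n:=\frac{R^q}{n}.$$
Since $d\ge5$, we have $1<p<q<2$. We also write
$$m:=R^p=n\varepsilon_n,\qquad r:=m^{-1/(d-1)},\qquad\text{so that}\qquad R^2=mr^{-3}.\tag{2}$$

We first describe a function that satisfies the constraints in (1). It follows the true boundary with slope of order $R$, and memorizes the roughly $m$ samples that are too close to the boundary for this slope to suffice.

**Construction 2.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ on $B(0,1/2)$.

- **Boundary layer.** Let $T:=\{x\in\mathcal X:|F(x)|\le2/R\}$ and $I:=\{i:X_i\in T\}$.
- **Radii.** For $i\in I$, let $\rho_i:=\frac12\min\{r,\ \min_{l\in I\setminus\{i\}}|X_i-X_l|\}$.
- **Separating function.** Define
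$$f_0(x):=RF(x)+\sum_{i\in I}Y_i\,\varphi\big((x-X_i)/\rho_i\big).$$

The choice of $R$ balances the norms of the two parts of $f_0$. Our general result concerns all separating networks whose norm is at most of this order:
$$\mathcal S_n(K):=\{f_\nu:\ \|\nu\|\le KR,\ \ Y_if_\nu(X_i)\ge1\text{ for all }i\}.$$

**Theorem 3.** *Assume C1 and C2. There is $K_0$ such that, for each fixed $K\ge K_0$, the following hold with high probability.*

1. *The set $\mathcal S_n(K)$ contains every maximum-margin network. It also contains a network with error at most $C\varepsilon_n$.*
2. *Every $f\in\mathcal S_n(K)$ satisfies*
$$c\,\varepsilon_n(\log n)^{-(d-1)/2}\le\operatorname{err}(f)\le C\bar\varepsilon_n.$$
3. *Under C3, we have $R_n^*\ge cR$, and every $f\in\mathcal S_n(K)$ satisfies $\operatorname{err}(f)\ge c\,\varepsilon_n$.*
4. *If $\gamma+p\le d/2$, and in particular if $\gamma=1$, some $f\in\mathcal S_n(K)$ has $\operatorname{err}(f)\ge c\,\bar\varepsilon_n$.*

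By item 4, a better upper bound for (1) must use more than the size of the norm. For halfspaces, the additional property is a sign condition on the neurons. Call $\nu$ *aligned* if $\theta_d\,d\nu(\theta)$ is a nonnegative measure.

**Theorem 4.** *Consider the halfspace model under C2. Every solution of (1) is aligned. For each fixed $K\ge K_0$, with high probability, every $f_\nu\in\mathcal S_n(K)$ with $\nu$ aligned and $\|\nu\|\le KR$ satisfies*
$$c\,n^{-\frac{\gamma(d+2)}{\gamma(d+2)+2(d-1)}}\ \le\ \operatorname{err}(f_\nu)\ \le\ C\,n^{-\frac{\gamma(d+2)}{\gamma(d+2)+2(d-1)}}.$$
*In particular, these bounds hold for every maximum-margin network.*

**Remark 5.** At finite width, gradient flow is linked to the Karush–Kuhn–Tucker (KKT) points of the margin problem (Lyu and Li, 2020). At such a point,
$$\theta_j=a_j\sum_i\alpha_is_{ij}Y_i\tilde X_i\qquad\text{with }\alpha_i\ge0,\ s_{ij}\in[0,1].$$
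In the halfspace model this gives $a_j\theta_{j,d}\ge0$. Theorem 4 therefore also covers every KKT point, of any width, whose margin is a fixed fraction of the optimum.

To prove the lower bounds in Section B, we show that a network in $\mathcal S_n(K)$ must fit about $m$ random signs on the boundary itself. Its norm is too small to do this with very narrow spikes. It is therefore far from zero on a substantial part of the boundary, and errs on one side of that part. To prove the upper bound in Section C, we show that the error set of an aligned network is essentially determined by its restrictions to a bounded number of hyperplanes. The sharp bounds rest on an entropy estimate in the uniform norm, Lemma 11.

**Corollary 6.** *Assume C1–C3. The following hold with high probability.*

1. *The least $\mathcal F_2$ norm of a function satisfying the constraints in (1) lies between $R_n^*$ and $CR_n^*$.*
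2. *The support of every solution of (1) has at least $c\,m/\log n$ points.*

**Remark 7.** The results have the following limitations.

1. For boundaries other than the halfspace, we do not determine where the exact solutions of (1) lie between $\varepsilon_n$ and $\bar\varepsilon_n$.
2. The inputs are bounded, the dimension is fixed and at least five, and the constants depend on it.
3. We analyze (1) and its KKT points, rather than a training trajectory. In particular, we neither prove nor refute the hinge-loss prediction of Paccolat et al. (2021a).

**Remark 8.** The picture of a thin layer of support vectors is due to Paccolat et al. (2021b). Formally inserting $\xi=3$ in their kernel formula, outside its stated range, gives $(d+2)/(3d)$. Bumps with nearest-neighbor radii were used by Rakhlin and Zhai (2019) to prove inconsistency of kernel interpolation under label noise. The embeddings in Lemma 9 are known; see Bach (2017), Klusowski and Barron (2018), and Mao et al. (2024).

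Lemma 11 combines a multiscale decomposition, as in the $L^2$ entropy bounds of Siegel and Xu (2024), with sparsification by discrepancy, as in Matoušek (1996) and Ma et al. (2022). The uniform entropy bounds that we know of lose a logarithm, which our argument cannot afford. Lemma 14 uses Maurey's sampling method.

## A Auxiliary results

We start with upper bounds for network norms. Let $s:=(d+3)/2$.

**Lemma 9.** *For $f\in C_c^\infty(\mathbb R^d)$,*
$$\|f\|_{\mathcal F_2}\le C\|f\|_{H^s(\mathbb R^d)},\qquad \|f\|_{\mathcal F_1}\le C\int(1+|\omega|^2)|\hat f(\omega)|\,d\omega.\tag{3}$$
*If finitely many open balls $B(v_i,\rho_i)$ are disjoint, $\rho_i\le1$ and $|a_i|\le1$, then*
$$\Big\|\sum_ia_i\varphi\big((\cdot-v_i)/\rho_i\big)\Big\|_{\mathcal F_2}^2\le C\sum_i\rho_i^{-3}.\tag{4}$$

*Proof.* Let $\mathcal X\subset B(0,r_0)$, and fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-r_0,r_0]$. For smooth $g$, a unit vector $w$ and $x\in\mathcal X$,
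$$g(w\cdot x)=\int(\chi g)''(u)\,\sigma(w\cdot x-u)\,du.\tag{5}$$
Applying (5) to the waves in the Fourier inversion formula gives the second bound in (3).

In polar coordinates, the inversion formula reads $f(x)=\int_{\mathbb S^{d-1}}g_w(w\cdot x)\,dw$, where
$$g_w(u):=\tfrac12(2\pi)^{-d}\int_{\mathbb R}\hat f(tw)|t|^{d-1}e^{itu}\,dt.$$
By Plancherel's theorem,
$$\int\|g_w\|_{H^2(\mathbb R)}^2\,dw\le C\int(1+|\omega|^2)^2|\omega|^{d-1}|\hat f(\omega)|^2\,d\omega\le C\|f\|_{H^s}^2.$$
Insert (5) and change variables to $\theta=(w,-u)/\sqrt{1+u^2}$. On the bounded range of $u$, the Jacobian is bounded above and below. This gives the first bound in (3).

By scaling, the squared $H^s$ norm of the $i$-th summand in (4) is at most $C\rho_i^{d-2s}=C\rho_i^{-3}$. If $s$ is an integer, these squared norms add. Otherwise, use the equivalent Slobodeckij norm, which also contains the terms
$$\iint\frac{|D^\alpha f(x)-D^\alpha f(x')|^2}{|x-x'|^{d+1}}\,dx\,dx',\qquad|\alpha|=s-\tfrac12.$$
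For each pair $(x,x')$, at most two summands contribute to the difference. Hence the term for the sum is at most twice the sum of the individual terms. Now (4) follows from (3). ∎

**Lemma 10.** *The function $f_0$ of Construction 2 almost surely satisfies the constraints in (1). With high probability, $\operatorname{err}(f_0)\le C\varepsilon_n$ and $\|f_0\|_{\mathcal F_2}\le CR$.*

*Proof.* The bumps have disjoint supports. Thus $Y_if_0(X_i)=R|F(X_i)|+1$ for $i\in I$, and $yf_0>1$ on $\mathcal X\setminus T$. This proves feasibility and $\operatorname{err}(f_0)\le\mu(T)$.

By C1, finitely many open balls cover $\{F=0\}\cap\mathcal X$, in each of which one partial derivative of $F$ is bounded away from zero. They cover $T$ for large $n$. Integrating first in the corresponding coordinate and using C2, we get
$$\mu(T)\le C\varepsilon_n,\qquad\mu(T\cap B(x,\rho))\le C\varepsilon_n\rho^{d-1}\quad\text{for all }x,\rho.\tag{6}$$
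In particular, $\#I\le Cm$ with high probability.

For $j\ge0$, let $N_j$ count the ordered pairs $i\ne l$ in $I$ with $|X_i-X_l|\le2^{-j}r$. By (2) and (6),
$$a_j:=\sup_xn\mu(T\cap B(x,2^{-j}r))\le C2^{-j(d-1)}\le C2^{-4j}.$$
Hence $\mathbb EN_j\le n\mu(T)a_j\le C_1m2^{-4j}$. Only pairs that share an index are dependent, so
$$\operatorname{Var}N_j\le2\,\mathbb EN_j+4n\mu(T)a_j^2\le Cm.$$
The inequalities of Markov and Chebyshev give
$$\mathbb P\big(N_j>2C_1m2^{-7j/2}\big)\le\min\{2^{-j/2},\,C2^{7j}/m\}.$$
The sum over $j$ tends to zero by dominated convergence. Thus, with high probability,
$$\sum_{i\in I}\rho_i^{-3}\le8r^{-3}\Big(\#I+\sum_{j\ge0}8^{j+1}N_j\Big)\le Cmr^{-3}=CR^2.$$
Apply (4) to the bumps, and (3) to a compactly supported smooth function that equals $F$ on $\mathcal X$. ∎

An *$\eta$-net* of a function class is a finite set of measurable functions that approximates each member uniformly within $\eta$. Its *entropy* is the logarithm of its cardinality. All nets below are chosen independently of the sample.

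**Lemma 11.** *Let $2\le k\le d$, and let $\Omega\subset B(0,r_0)$ lie in a $k$-dimensional affine subspace of $\mathbb R^d$. For all $\Lambda,\eta>0$, the class $\{f_\nu|_\Omega:\|\nu\|\le\Lambda\}$ has an $\eta$-net of entropy at most*
$$C_{k,r_0}\,(\Lambda/\eta)^{2k/(k+3)}.$$
*The exponent equals $p$ for $k=d-1$ and $q$ for $k=d$.*

*Proof.* We use the following theorem of Matoušek (1995). For $k\ge2$, any $M$ points in $\mathbb R^k$ can be given signs $\pm1$ whose sum over every halfspace has absolute value at most $C_kM^{1/2-1/(2k)}$. This extends to multisets, by giving opposite signs to pairs of equal points.

*Step 1: sparsification.* For a finitely supported signed measure $\kappa$ on $\mathbb R^k$, let $\|\kappa\|_*$ be the supremum of $|\kappa(H)|$ over halfspaces $H$. For a finite set $\Gamma$ and an integer $l\ge0$, let $\mathcal M_l(\Gamma)$ consist of the measures $2^{-l}\sum_i\delta_{\theta_i}$ with at most $2^l$ terms and all $\theta_i\in\Gamma$. Then
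$$\#\mathcal M_l(\Gamma)=\binom{\#\Gamma+2^l}{2^l}.\tag{7}$$
We claim that each nonnegative measure $\kappa$ on $\Gamma$ of mass at most one has an approximant $\kappa'\in\mathcal M_l(\Gamma)$ with
$$\|\kappa-\kappa'\|_*\le C2^{-l(k+1)/(2k)}.\tag{8}$$
Round the weights down to obtain an element of $\mathcal M_L(\Gamma)$, with $L\ge l$ so large that the total change is at most $2^{-l}$. Given an element of $\mathcal M_i(\Gamma)$, sign its terms by Matoušek's theorem, keep the smaller sign class, and double its weights. The result lies in $\mathcal M_{i-1}(\Gamma)$, and the change in $\|\cdot\|_*$ is at most $C2^{-i(k+1)/(2k)}$. Summing over $i=L,\dots,l+1$ proves (8).

*Step 2: decomposition.* We may take $\Lambda=1$. We may also take $\eta\le\sqrt{1+r_0^2}$, since otherwise $\{0\}$ is a net. The vectors $\zeta=\tilde x$, $x\in\Omega$, lie in a linear subspace that we identify with $\mathbb R^{k+1}$. Project each $\theta$ onto this subspace. By homogeneity of $\sigma$, we can move each nonzero projection to the boundary of $[-1,1]^{k+1}$ without increasing the total variation.

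Splitting by facets and by sign writes the network as a sum of $4(k+1)$ pieces. It therefore suffices to treat
$$f(\zeta)=\int_Q\sigma(\theta\cdot\zeta)\,d\nu(\theta),$$
where $Q$ is one facet and $\nu\ge0$ has mass at most one.

Consider the nested dyadic partitions of $Q$ into $2^{jk}$ cubes of side $2^{1-j}$, for $j\ge0$. Let $\pi_j\theta$ be the lowest corner of the cube containing $\theta$, and let $\Gamma_j$ be the set of these corners. Then $\pi_0\theta=:\theta^0$ is constant. Moreover, $\pi_{j+1}\theta-\pi_j\theta=2^{-j}v$, where $v$ is one of $2^k$ fixed vectors with entries in $\{0,1\}$. Let $\nu_{j,v}$ be the image under $\pi_j$ of the part of $\nu$ on which this vector equals $v$.

Since $\sigma(a+b)-\sigma(a)=\int_0^b\mathbf 1\{a+u>0\}\,du$, telescoping gives
$$f(\zeta)=\nu(Q)\,\sigma(\theta^0\cdot\zeta)+\sum_{j\ge0}\sum_v\int_0^{2^{-j}v\cdot\zeta}\nu_{j,v}\{\theta:\theta\cdot\zeta>-u\}\,du.\tag{9}$$
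The sets in (9) are cut out of $Q$ by halfspaces of its affine hull, which has dimension $k$. Replacing $\nu_{j,v}$ by $\kappa'$ thus changes $f$ uniformly by at most $C2^{-j}\|\nu_{j,v}-\kappa'\|_*$.

*Step 3: counting.* Fix an integer $J\ge1$, and set
$$l_j:=\begin{cases}kJ+2(J-j),&0\le j\le J,\\ kJ-(j-J),&J<j\le(k+1)J.\end{cases}$$
For these $j$, replace $\nu_{j,v}$ by its approximant in $\mathcal M_{l_j}(\Gamma_j)$. Drop all later terms, and round $\nu(Q)$ to a multiple of $2^{-(k+1)J}$. By (8), the total error is at most
$$C2^{-J(k+3)/2}\Big(\sum_{j\le J}2^{-(J-j)/k}+\sum_{j>J}2^{-(j-J)(k-1)/(2k)}\Big)+C2^{-(k+1)J}\le C2^{-J(k+3)/2}.$$
For $a\le b$ we have $\log\binom{a+b}{a}\le a\log(2eb/a)$. By (7), the logarithm of the number of possible outcomes is therefore at most
$$CJ+C\sum_{j\le J}2^{jk}(1+J-j)+C\sum_{j>J}2^{kJ-(j-J)}(1+j-J)\le C2^{kJ}.$$
Take the least $J$ for which the error bound is at most $\eta$. ∎

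The last lemma turns entropy bounds into error bounds. Call a set *unsampled* if it contains no $X_i$.

**Lemma 12.** *Let $\mathcal E$ be a fixed finite family of measurable sets, and let $u>0$. With probability at least $1-e^{-u}$, every unsampled $E\in\mathcal E$ has $\mu(E)\le(\log\#\mathcal E+u)/n$.*

*Consequently, if a function class has a $\frac13$-net of entropy $h$, then with the same probability all its members that satisfy the constraints in (1) have error at most $(h+u)/n$.*

*Proof.* A set $E$ is unsampled with probability at most $e^{-n\mu(E)}$, so the first claim follows from a union bound. If $f'$ is within $\frac13$ of a feasible $f$, then $\{yf'\le\frac13\}$ is unsampled and contains $\{yf\le0\}$. This gives the second claim. ∎

## B Proof of Theorem 3

Item 1 follows from Lemma 10. The upper bound in item 2 follows from Lemma 11 with $k=d$ and Lemma 12 with $u=R^q$. It remains to prove the lower bounds.

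### B.1 Reduction to random signs on the boundary

Choose an interior zero of $F$, lying in the flat piece if C3 holds. Take orthonormal coordinates centered at this point, with the last axis along $\nabla F$. Locally, the boundary is the graph of a smooth function $b$ of the first $d-1$ coordinates, and $b=0$ under C3.

Let $\Phi(z,t)$ be the point with coordinates $(z,b(z)+t)$. There are a closed cube $Z\subset\mathbb R^{d-1}$ centered at $0$ and a number $\tau_0>0$ such that $\Phi$ maps $2Z\times[-\tau_0,\tau_0]$ into $\mathcal X$, and
$$c\le F(\Phi(z,t))/t\le C$$
on this set for $t\ne0$. The map $\Phi$ preserves volume. For a network $f$, define
$$g_f(z):=f(\Phi(z,0)),\qquad A_f:=\{z\in2Z:|g_f(z)|\ge\tfrac12\}.$$

**Lemma 13.** *For large $n$, every $f\in\mathcal S_n(K)$ satisfies*
$$\operatorname{err}(f)\ge c\,\varepsilon_n\lambda(A_f).\tag{10}$$
*Moreover, for some $c_1>0$ and $N:=\lfloor c_1m\rfloor$, the sample can be coupled with independent pairs $(z_i,e_i)_{i\le N}$, uniform on $Z\times\{-1,1\}$, so that with high probability*
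$$e_i\,g_f(z_i)\ge\tfrac34\qquad\text{for all }i\le N\text{ and all }f\in\mathcal S_n(K).\tag{11}$$

*Proof.* Let $\tau:=1/(4KR)$. Since $f$ is $KR$-Lipschitz,
$$|f(\Phi(z,t))-g_f(z)|\le\tfrac14\qquad\text{for }|t|\le\tau.\tag{12}$$
For $z\in A_f$, the function $t\mapsto f(\Phi(z,t))$ therefore has a constant nonzero sign on $[-\tau,\tau]$. The label is $\operatorname{sign}t$, so one half of this segment is misclassified. By C2, $\operatorname{err}(f)\ge c\tau^\gamma\lambda(A_f)$, which is (10).

Let $\mu_0$ be the uniform distribution on $\Phi(Z\times\{\tau/2\le|t|\le\tau\})$. By C2, we can write $\mu=w\mu_0+(1-w)\mu_1$, where $\mu_1$ is a probability measure and $w=2c_1\varepsilon_n$ for a small constant $c_1$. Generate the sample by independent coin tosses, taking its points in turn from two independent i.i.d. sequences with laws $\mu_0$ and $\mu_1$. With high probability, the first $N$ points of the first sequence are used. Write them as $\Phi(z_i,t_i)$ and set $e_i:=\operatorname{sign}t_i$. The constraints and (12) give (11). ∎

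### B.2 Boundaries with a flat piece

Under C3, the functions $g_f$ are restrictions of networks to a piece of a hyperplane. By Lemma 11, those coming from $\|\nu\|\le KR$ have a $\frac18$-net $\mathcal N$ of entropy at most $Cm$. For $g\in\mathcal N$, put
$$A'_g:=\{z\in Z:|g(z)|\ge\tfrac58\}.$$
Suppose (11) holds and $g$ approximates $g_f$ for some $f\in\mathcal S_n(K)$. Then
$$\{z_1,\dots,z_N\}\subset A'_g\subset A_f.$$
The probability that some $A'_g$ of measure at most $\eta\lambda(Z)$ contains all the $z_i$ is at most $e^{Cm}\eta^N$. This tends to zero for a small constant $\eta>0$. Hence, with high probability, $\lambda(A_f)\ge\eta\lambda(Z)$ for all $f\in\mathcal S_n(K)$, and (10) gives $\operatorname{err}(f)\ge c\varepsilon_n$.

Next, let $0<\kappa\le K$. The restrictions of networks with $\|\nu\|\le\kappa R$ have a $\frac12$-net of entropy at most $C\kappa^pm$. If $R_n^*\le\kappa R$ and (11) holds, some element of this net has sign $e_i$ at $z_i$ for every $i$. This has probability at most $e^{C\kappa^pm}2^{-N}$, which tends to zero for small $\kappa$. Item 3 follows.

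### B.3 Curved boundaries

Let $\rho:=r(\log n)^{-1/2}$. For $h\in\mathbb R^{d-1}$ with $|h|\le\rho$, define
$$D_hg(z):=g(z)-\tfrac12\big(g(z+h)+g(z-h)\big),\qquad z\in Z.$$

We first estimate this difference for one neuron. Let $u_\theta$ be $g_f$ for $f(x)=\sigma(\theta\cdot\tilde x)$. Uniformly in $\theta\in\mathbb S^d$, the function $u_\theta$ is Lipschitz on $2Z$. Also, $u_\theta+C|z|^2$ is convex, as a maximum of two convex functions. Therefore
$$|D_hu_\theta|\le C\rho\qquad\text{and}\qquad D_hu_\theta\le C\rho^2.$$
Furthermore, $2D_hu_\theta(z)=v(z)-v(z+h)$, where $v(z):=u_\theta(z)-u_\theta(z-h)$ is bounded by $C\rho$. The symmetric difference of $Z$ and $Z+h$ has measure at most $C\rho$, so $|\int_ZD_hu_\theta|\le C\rho^2$. Together with the one-sided bound, this gives $\int_Z|D_hu_\theta|\le C\rho^2$, and hence
$$\int_Z(D_hu_\theta)^2\le C\rho^3.\tag{13}$$

Let $\psi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put
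$$W_h:=\sup_{\|\nu\|\le KR}\ \sum_{i\le N}e_i\,\psi\big(D_hg_{f_\nu}(z_i)\big)\ \ge0.$$
The contraction inequality for Rademacher averages (Ledoux and Talagrand, 1991, Theorem 4.12) removes the $1$-Lipschitz map $\psi$ at the cost of a constant factor. Thus
$$\mathbb EW_h\le CR\ \mathbb E\sup_{\theta\in\mathbb S^d}\Big|\sum_{i\le N}e_iD_hu_\theta(z_i)\Big|.$$
Restricting $\theta$ to an $n^{-2}$-dense set of at most $Cn^{2d}$ points changes the last supremum by at most $C/n$. Bernstein's inequality, a union bound and (13) now give, uniformly in $h$,
$$\mathbb EW_h\le CR\Big(\sqrt{N\rho^3\log n}+\rho\log n+\tfrac1n\Big)\le Cm(\log n)^{-1/4}+CR=o(N).$$
Here we used (2) and $p>1$.

Let $W$ be the average of $W_h$ over $h\in B(0,\rho)$. Call $i$ *isolated* if no other $z_l$ is within distance $2\rho$ of $z_i$. The number $N'$ of other indices has mean at most $CN^2\rho^{d-1}=o(N)$. By Markov's inequality, with high probability, $W\le N/20$, $N'\le N/20$, and (11) holds.

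On this event, take any $f\in\mathcal S_n(K)$. If neither $z_i+h$ nor $z_i-h$ lies in $A_f$, then $e_iD_hg_f(z_i)\ge\frac14$. Hence, in all cases,
$$e_i\,\psi(D_hg_f(z_i))\ge\tfrac14-\tfrac54\big(\mathbf 1_{A_f}(z_i+h)+\mathbf 1_{A_f}(z_i-h)\big).$$
Use this for the isolated indices, whose balls $B(z_i,\rho)$ are disjoint, and use the lower bound $-1$ for the others. Summing over $i$ and averaging over $h$ gives
$$\frac N{20}\ge W\ge\frac{N-N'}4-N'-\frac52\,\frac{\lambda(A_f)}{\lambda(B(0,\rho))}.$$
It follows that $\lambda(A_f)\ge cN\rho^{d-1}\ge c(\log n)^{-(d-1)/2}$. With (10), this completes item 2.

### B.4 A separating network with larger error

We modify $f_0$ so that it errs in many small balls missed by the sample. Fix a ball $U=B(v_0,4a)$ whose closure lies in the interior of $\mathcal X\cap\{F>0\}$. For large $n$, we have $f_0=RF\ge1$ on $U$. Let $\chi\in C_c^\infty(U)$ take values in $[0,1]$ and equal $1$ on $B(v_0,2a)$. Set
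$$\ell:=R^{-2/(d+3)},\qquad\delta:=n^{-1/d},\qquad P(x):=1+(\ell/\delta)^2\sum_{j=1}^d\sin^2(\pi x_j/\ell).$$
Since $\ell^{-d}=R^q=o(n)$, we have $\delta=o(\ell)$. For $v\in\ell\mathbb Z^d$ and $|x-v|\le\ell/2$,
$$1+4|x-v|^2/\delta^2\le P(x)\le1+\pi^2|x-v|^2/\delta^2.\tag{14}$$
Let $V$ be the set of $v\in\ell\mathbb Z^d\cap B(v_0,a)$ for which $B(v,\delta)$ is unsampled. Define
$$f:=f_0+\chi\,(P-RF)-2\sum_{v\in V}\varphi\big(2(\cdot-v)/\ell\big).$$

- **Constraints.** Outside $U$ we have $f=f_0$. Inside $U$ and away from the new bumps, $f=(1-\chi)RF+\chi P\ge1$. At a sample point in the support of a new bump, (14) gives $f\ge5-2$.
- **Norm.** The function $\chi P$ is a combination of $2d+1$ modulations of $\chi$, with frequencies at most $2\pi/\ell$ and coefficients at most $C(\ell/\delta)^2$. By (3), $\|\chi P\|_{\mathcal F_1}\le C\delta^{-2}=Cn^{2/d}$. This is at most $CR$ when $\gamma+p\le d/2$. By (4), the new bumps have norm at most $C\ell^{-(d+3)/2}=CR$. Finally, $\|\chi RF\|_{\mathcal F_1}\le CR$. With Lemma 10, $f$ agrees on $\mathcal X$ with a member of $\mathcal S_n(K_0)$ if $K_0$ is large enough.
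- **Error.** The balls $B(v,\delta)$ are disjoint, and each has mass at most $C/n$. Each is therefore unsampled with probability at least $c$. These events are pairwise negatively correlated, because $(1-u-u')^n\le(1-u)^n(1-u')^n$. By Chebyshev's inequality, $\#V\ge c\ell^{-d}$ with high probability. For $v\in V$, (14) gives $f\le\pi^2/16-1<0$ on $B(v,\delta/4)$. Thus $\operatorname{err}(f)\ge c\ell^{-d}\delta^d=c\bar\varepsilon_n$.

For $\gamma=1$, we have $\gamma+p=3d/(d+2)\le d/2$. This proves item 4. ∎

## C Proof of Theorem 4

The rate in the theorem is $\varepsilon_n$, so its lower bound is item 3 of Theorem 3. Throughout this section we write $x=(z,t)$ with $t=x_d$.

### C.1 Minimizers are aligned

Let $\nu$ solve (1), and write $d\nu=\varsigma\,d|\nu|$ with $\varsigma(\theta)\in\{-1,1\}$. Let $\Theta:=\{\theta:\varsigma(\theta)\theta_d<0\}$. For $\theta\in\Theta$, obtain $\theta'$ from $\theta$ by setting the $d$-th coordinate to zero.

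The number $(\theta'-\theta)\cdot\tilde x=-\theta_dt$ has the sign of $\varsigma(\theta)t$. Since $\sigma$ is nondecreasing,
$$y(x)\,\varsigma(\theta)\big(\sigma(\theta'\cdot\tilde x)-\sigma(\theta\cdot\tilde x)\big)\ge0\qquad\text{for all }x.$$
Replacing every $\theta\in\Theta$ by $\theta'$ thus preserves the constraints. By homogeneity, the new network is represented by a measure of total variation at most
$$\|\nu\|-\int_\Theta(1-|\theta'|)\,d|\nu|.$$
Since $|\theta'|<1$ on $\Theta$, minimality forces $|\nu|(\Theta)=0$. So $\nu$ is aligned.

### C.2 Entropy of the increments

Fix a height $t_*>0$, and let $\mathcal X_*:=\{x\in\mathcal X:t\ge t_*\}$. For aligned $\nu$ and $x\in\mathcal X_*$,
$$G_\nu(x):=f_\nu(z,t)-f_\nu(z,t_*)=\int k_\theta(x)\,d|\nu|(\theta),\tag{15}$$
where
$$k_\theta(x):=\big|\sigma(\theta\cdot(z,t,1))-\sigma(\theta\cdot(z,t_*,1))\big|.$$
The same computation shows that $f_\nu$ is nondecreasing in $t$ on all of $\mathbb R^d$. There is no cancellation in (15), which makes moderate values of $G_\nu$ cheap to describe.

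**Lemma 14.** *Let $\Lambda,H\ge2$. On $\mathcal X_*$, the functions $\min\{G_\nu,H\}$ with $\nu$ aligned and $\|\nu\|\le\Lambda$ have a $\frac18$-net of entropy at most $C\Lambda H\log^2\Lambda$, uniformly in $t_*$.*

*Proof.* Complete $|\nu|/\Lambda$ to a probability measure by adding mass at $\theta=0$, where $k_0=0$. Draw $M:=\lceil C_0\Lambda H\log\Lambda\rceil$ independent points $\theta_l$ from it, and let
$$\widehat G:=\frac\Lambda M\sum_{l\le M}k_{\theta_l}.$$
At a fixed $x$, this is a sum of independent variables in $[0,\beta]$, with $\beta=C\Lambda/M$. Its mean is $G:=G_\nu(x)$, and its variance is at most $\beta G$. For $u:=\max\{G,H\}/(32H)$, Bernstein's inequality gives
$$\mathbb P\big(|\widehat G(x)-G|>u\big)\le2\exp\Big(-\frac{u^2}{2\beta(G+u)}\Big)\le2\exp\Big(-\frac c{\beta H}\Big)\le2\Lambda^{-cC_0}.$$
Outside this event,
$$|\min\{\widehat G(x),H\}-\min\{G,H\}|\le\tfrac1{16}.\tag{16}$$
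Indeed, $u\le\frac1{16}$ if $G\le2H$, and otherwise both minima equal $H$.

Both $G_\nu$ and $\widehat G$ are $2\Lambda$-Lipschitz. Take a $(128\Lambda)^{-1}$-dense subset of $\mathcal X_*$ with at most $C\Lambda^d$ points. For large $C_0$, a union bound shows that some draw satisfies (16) on this subset. For that draw, the difference in (16) is at most $\frac3{32}$ everywhere.

Finally, $k_\theta(x)$ is $C$-Lipschitz in $\theta$. Rounding each nonzero $\theta_l$ to a fixed $(c/\Lambda)$-dense subset of $\mathbb S^d$ changes $\widehat G$ by at most $\frac1{32}$. There are at most $(C\Lambda^d)^M$ possible outcomes. ∎

### C.3 The upper bound

We bound the error on $\{t>0\}$. The other side follows by considering $-f_\nu(z,-t)$, which is again aligned. Set
$$H:=R^{(p-1)/2},\qquad L:=H^{p/\gamma},\qquad t_j:=L^j/R\quad(j\ge0),$$
and take $n$ so large that $H\ge2$. The set $\{0<t\le t_0\}$ has mass at most $C\varepsilon_n$. Since $L$ is a fixed positive power of $R$, only a bounded number of the layers
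$$S_j:=\{x\in\mathcal X:t_j<t\le Lt_j\}$$
are nonempty. It therefore suffices to treat one of them.

Let $\nu$ be aligned and feasible, with $\|\nu\|\le KR$. Put $g(z):=f_\nu(z,t_j)$ for $z$ in the projection of $\mathcal X$, and let $G$ be the increment (15) with $t_*=t_j$. Then $f_\nu=g+G$ on $S_j$. We divide the points of $S_j$ with $f_\nu\le0$ into two groups.

**Points with $g(z)\le-H/2$.** By Lemma 11, the possible functions $g$ have an $(H/4)$-net of entropy at most $C(R/H)^p=Cm/L^\gamma$. Let $g'$ be the approximant of $g$, and put $A:=\{z:g'(z)\le-H/4\}$. Then
$$\{g\le-H/2\}\subset A\subset\{g\le0\}.$$
By monotonicity, $f_\nu\le0$ on
$$E:=\{x\in\mathcal X:z\in A,\ 0<t\le t_j\}.$$
Hence $E$ is unsampled. Apply Lemma 12 with $u=(R/H)^p$, which tends to infinity. With high probability, simultaneously for all such $\nu$, we get $\mu(E)\le C\varepsilon_n/L^\gamma$.

Each vertical section of $\mathcal X$ is an interval centered at $t=0$. Integrating C2 along these sections yields
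$$\mu\{x\in\mathcal X:z\in A,\ 0<t\le Lt_j\}\le CL^\gamma\mu(E)\le C\varepsilon_n.$$
This bounds the mass of the first group.

**Points with $g(z)>-H/2$.** Take $\frac18$-nets for $g$ and for $\min\{G,H\}$. By Lemmas 11 and 14 and $p>1$, their entropies add up to at most
$$CR^p+CR^{(p+1)/2}\log^2R\le Cm.$$
Let $g''$ and $G''$ be the approximants, and define
$$E':=\big\{x\in S_j:\ g''(z)>-\tfrac H2-\tfrac18,\ \ g''(z)+G''(x)\le\tfrac14\big\}.$$
This set contains the second group, because $g+\min\{G,H\}\le f_\nu\le0$ there.

On $E'$, we have $g>-H/2-\frac14$ and $g+\min\{G,H\}\le\frac12$. It follows that
$$\min\{G,H\}<\tfrac H2+\tfrac34<H.$$
Thus $G<H$ and $f_\nu=g+G\le\frac12$ on $E'$, so $E'$ is unsampled. Lemma 12 with $u=m$ gives $\mu(E')\le C\varepsilon_n$ with high probability, again simultaneously for all such $\nu$.

Adding the two groups over all layers proves $\operatorname{err}(f_\nu)\le C\varepsilon_n$. By Section C.1 and item 1 of Theorem 3, this applies to every maximum-margin network. ∎

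## D Proof of Corollary 6

### D.1 Random features

The least $\mathcal F_2$ norm is at least $R_n^*$, since $\|\cdot\|_{\mathcal F_1}\le\|\cdot\|_{\mathcal F_2}$. It is at most $CR$ by Lemma 10, and $R\le CR_n^*$ by item 3 of Theorem 3. ∎

### D.2 Number of neurons

Let $0<\kappa\le1$ and $M:=\lfloor\kappa m/\log n\rfloor$. Consider the networks with $\|\nu\|\le K_0R$ and at most $M$ atoms. Round their weights to accuracy $c/M$ and their directions to accuracy $c/R$. This gives a $\frac13$-net of entropy at most $CM\log n\le C\kappa m$, with $C$ independent of $\kappa$.

By Lemma 12 with $u=\kappa m$, with high probability every feasible network of this kind has error at most $C\kappa\varepsilon_n$. For small $\kappa$, this is below the lower bound in item 3 of Theorem 3. Hence, with high probability, no such feasible network exists. ∎
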